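# Exact Closure of Interacting Particle Systems on Regular Trees of Large Degree under a Gap Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-state particles with unilateral and pairwise transitions and positive rates. They live on the $d$-regular tree, the local limit of random $d$-regular graphs. At fixed degree the mean field approximation is in general not asymptotically exact. We prove that an ordinary differential equation of the same dimension is exact, provided that $d$ is large and a gap condition holds: the mean field flow must contract less than twice as fast as a single particle forgets its state. The exact drift is within $\mathcal O(1/d)$ of the mean field drift in $C^1$. It governs an invariant family of laws, which attracts every i.i.d. initial law exponentially fast. We assume nothing about convergence to an equilibrium. The gap condition holds for every two-state model with positive rates. In an explicit three-state family, the closure breaks down exactly where the condition does. As a second example, we construct an eight-state model whose law follows a $C^1$-small perturbation of the Lorenz equations and has positive topological entropy.

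**Keywords:** mean field approximation, moment closure, sparse graphs, interacting particle systems, invariant manifold

## 1. Introduction

Mean field methods replace a large stochastic system by a differential equation. For particles on a dense graph $G^N$ close to a graphon $G$, Allmeier and Gast (2024) bound the bias of this replacement by $\mathcal O(1/N+\|G^N-G\|)$. They close by asking about graphs of bounded degree, on which their approximation keeps an error as $N\to\infty$. The obstacle is that neighbors stay correlated. The evolution of one particle involves pairs, that of pairs involves triples, and so on. In applications this hierarchy is cut by a moment closure, such as the pair approximation. The general rigorous theory keeps the whole hierarchy and arrives at equations for laws of trajectories.

This paper asks whether the finite-dimensional description is really lost. The mean field drift is wrong at fixed degree, but another drift on the same simplex could be right. We give a condition under which such a drift exists. The condition involves only the mean field equation and the motion of one particle in its field.

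### 1.1 Contributions

We consider the interaction model of Allmeier and Gast with homogeneous positive rates, on the $d$-regular tree with $d$ large and fixed. Let $F$ be the mean field drift and $\phi_t$ its flow. Let $U_t(x)$ be the transition matrix, restricted to vectors of sum zero, of one particle driven by $\phi_\cdot(x)$. Our gap condition is that, for some $t>0$,

$$\sup_x\ \|U_t(x)\|^2\,\|D\phi_t(x)^{-1}\|<1 .$$

Under this condition, Theorem 1 constructs a drift $F_d$ with $\|F_d-F\|_{C^1}\le C/d$. It also constructs laws $\mu_y$ of the infinite system, indexed by their one-particle marginal $y$, such that

$$\mu_yP_t=\mu_{\phi^d_t(y)}\qquad\text{for all }t\ge0 .$$

Here $P_t$ is the semigroup of the particle system and $\phi^d_t$ is the flow of $F_d$. Every system started from i.i.d. states converges exponentially fast to one of these solutions. If the drift may depend on time, the closure is exact from time zero.

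We give four complements.

- Every two-state model with positive rates satisfies the gap condition, whatever the strength and sign of the interaction (Corollary 2).
- On random regular graphs, the time-dependent closure has bias $\mathcal O(1/N)$ on bounded time intervals (Corollary 3).
- The exponent $2$ cannot be increased. In a three-state family, two solutions cross as soon as the gap condition fails (Proposition 4).
- The law of a nearest-neighbor system with positive rates can evolve chaotically (Proposition 5).

The drift $F_d$ is given by a convergent construction and not by a formula. We do not estimate how large $d$ must be.

### 1.2 Organization

Section 2 describes the model and Section 3 its limit on the tree. Section 4 states the main results, and Section 5 gives the two examples. The proofs are in Section 6, except for two estimates that are proved in the appendix.

### 1.3 Related Work

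**Accuracy of Mean Field Approximations.** Bias bounds of order $1/N$ and their refinement go back to Gast (2017) and Gast and Van Houdt (2017). On graphs of degree $d$, Keliger and Ráth (2024) prove that the quenched mean field approximation has an error of order $1/d$ on bounded time intervals, and that this order is tight. Lacker, Yeung and Zhou (2024) obtain sharp entropy bounds for diffusions on graphs. These works bound the error of a given equation. We show that the error can be absorbed into the drift.

**Sparse Graphs and Moment Closures.** Exact limits on sparse graphs are described by local-field equations, which depend on the whole past (Lacker, Ramanan and Wu 2023; Ganguly 2022; Ramanan 2022). Metz and Pérez Castillo (2026) test finite-memory closures of the related cavity equations numerically. Moment closures are surveyed by Kuehn (2016). Exact closures are known for linear models such as the voter model, and for SIR epidemics, in which no state is revisited (Sharkey et al. 2015; Kiss, Kenah and Rempała 2023). We know of no earlier exact closure for a general class of nonlinear recurrent models.

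**Invariant Manifolds and Gradient Estimates.** The idea that correlations become functions of the one-particle marginal is Bogoliubov's functional hypothesis. Gorban and Karlin (2005) develop it in the language of invariant manifolds. Our cone argument comes from the theory of normally hyperbolic and inertial manifolds (Fenichel 1971; Hirsch, Pugh and Shub 1977; Mallet-Paret and Sell 1988). To verify its hypotheses we commute gradients with the generator, following Bakry and Émery (1985). We also measure correlations by higher discrete derivatives, as Duerinckx (2021) does for mean field systems. The main new estimate is Lemma 7. It shows that, up to small errors, perturbations of the correlations decay like $\|U_t\|^2$, uniformly along all solutions with i.i.d. initial states.

## 2. Sparse Network Particle System

### 2.1 The Interaction Model

The particles are the vertices of a $d$-regular graph. Particle $k$ has a state $S_k(t)$ in a finite set $\mathcal S$ with $|\mathcal S|\ge2$. It moves from $a$ to $b\neq a$ in two ways.

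- **(Unilateral)** It moves on its own at rate $r^{\rm uni}_{a\to b}$.
- **(Pairwise)** Each neighbor in state $c$ triggers the move at rate $r^{\rm pair}_{a\to b,c}/d$.

In the notation of Allmeier and Gast, this means giving each edge the weight $N/d$. The associated graphon is constant, and its operator distance to the graph does not vanish as $N\to\infty$.

### 2.2 The Binary State Representation and the Drift

Let $X_k\in\{0,1\}^{\mathcal S}$ be the indicator row vector of $S_k$, and let $h_k=\frac1d\sum_{l\sim k}X_l$. Let $Q^c$ be the generator matrix with off-diagonal entries $Q^c_{ab}=r^{\rm uni}_{a\to b}+r^{\rm pair}_{a\to b,c}$. For $h\in\mathbb R^{\mathcal S}$ put $Q(h)=\sum_ch_cQ^c$. Particle $k$ then jumps according to $Q(h_k)$.

The mean field drift on the simplex $\Delta$ of probability vectors is

$$F(x)=xQ(x).$$

Its flow is $\phi_t$. The matrix $U_t(x)$ solves $\partial_tU_t=U_tQ(\phi_t(x))$ with $U_0=I$.

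### 2.3 Notations

The space $V=\{\alpha\in\mathbb R^{\mathcal S}:\sum_s\alpha_s=0\}$ carries the Euclidean norm. We regard $U_t(x)$ and $D\phi_t(x)$ as operators on $V$. Multilinear forms carry the Hilbert–Schmidt norm. The unit vectors of $\mathbb R^{\mathcal S}$ are $e_c$, and we set $\epsilon=d^{-1/2}$.

The constants $C,c>0$ may change from line to line. They depend only on the rates, unless a subscript shows another dependence.

## 3. Limiting Graph

### 3.1 The Regular Tree

Let $\mathbb T_d$ be the $d$-regular tree with root $o$. The particle system on $\mathbb T_d$ is a Feller process with generator $\mathcal L$ and semigroup $P_t$ (Liggett 1985, Chapter I). A law is *symmetric* if it is invariant under all automorphisms of the tree. A function is *local* if it depends on finitely many particles.

For $x\in\Delta$, let $\nu_x$ be the product law with marginal $x$, and set

$$m(t,x)=\nu_xP_t(X_o),\qquad \mathcal R=\{\nu_xP_t:\ x\in\Delta,\ t\ge0\}.$$

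We use two properties of the tree.

- **Spectral radius.** Averaging over neighbors has norm $2\sqrt{d-1}/d\le2\epsilon$ on $\ell^2(\mathbb T_d)$ (Kesten 1959).
- **Re-rooting.** Let $g$ be an automorphism-invariant function on $\mathbb T_d^k$ that is nonnegative, or absolutely summable once one coordinate is fixed. Then $\sum_{\mathbf j:\,j_p=o}g(\mathbf j)$ does not depend on $p$. Indeed, summing out all but two coordinates leaves a function of their distance.

### 3.2 Discrete Derivatives

Let $\sigma^{j,a}$ be the configuration $\sigma$ with the state of $j$ set to $a$, and put $\partial_j^\alpha f(\sigma)=\sum_a\alpha_af(\sigma^{j,a})$. For $\mathbf j=(j_1,\dots,j_k)$, define a $k$-linear form on $V$ by

$$\nabla_{\mathbf j}f(\alpha_1,\dots,\alpha_k)=\partial_{j_1}^{\alpha_1}\cdots\partial_{j_k}^{\alpha_k}f .$$

It does not depend on the states at $\mathbf j$, and it vanishes if two indices agree. In this notation,

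$$\mathcal Lf=\frac1d\sum_i\sum_{l\sim i}\nabla_if\big(X_iQ(X_l)\big).\tag{1}$$

Let $\mathcal D$ be the set of continuous $f$ such that $\|\nabla_jf\|_\infty$ decays faster than every exponential in $\mathrm{dist}(o,j)$. Higher derivatives decay in the same way, because $\|\nabla_{\mathbf j}f\|_\infty\le C_k\min_p\|\nabla_{j_p}f\|_\infty$. Hence $\mathcal L$ preserves $\mathcal D$. So does $P_t$, with bounds that are locally uniform in $t$ (Liggett 1985, Theorem I.3.9).

This justifies the infinite sums and termwise differentiations below. In particular, $(t,x)\mapsto\nu_xP_t(f)$ is smooth, and $D_x\nu_x(f)=\sum_j\nu_x(\nabla_jf)$.

An *observable* is a function $f\in\mathcal D$ that is invariant under the automorphisms fixing $o$. Its translate to a vertex $u$ is written $f^u$. Averaging a local function over these automorphisms gives an observable with the same mean under every symmetric law.

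## 4. Main Results

### 4.1 Assumptions

- **(A1)** $Q^c_{ab}>0$ for all $c$ and all $a\ne b$.
- **(A2)** For some $t>0$, $\ \sup_{x\in\Delta}\|U_t(x)\|^2\,\|D\phi_t(x)^{-1}\|<1$.

A correlation involves at least two particles, so it should be forgotten like $\|U_t\|^2$. Assumption (A2) asks that this be faster than the strongest contraction of the mean field flow. It puts no upper bound on the expansion of the flow.

### 4.2 Exactness of the Closure

**Theorem 1 (Exact closure).** *Assume (A1) and (A2). There are constants $d_0,T,C,c>0$ and a compact convex set $K\subset\Delta$, all depending only on the rates, with the following properties. The set $K$ has a smooth boundary and contains $\{x\in\Delta:\min_sx_s\ge1/(2|\mathcal S|)\}$. For every $d\ge d_0$:*

*(i) For each $t\ge0$, the map $m(t,\cdot)$ is a smooth embedding of $\Delta$. Hence there is a vector field $F_{d,t}$ on its image such that*

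$$\partial_tm(t,x)=F_{d,t}(m(t,x))\qquad\text{for all }x\in\Delta .$$

*Moreover, $\sup_{t}\|F_{d,t}-F\|_{C^1}\le C/d$.*

*(ii) There is a $C^1$ vector field $F_d$ on $K$ with $\|F_d-F\|_{C^1(K)}\le C/d$, whose flow $\phi^d_t$ maps $K$ into itself. There are symmetric laws $(\mu_y)_{y\in K}$ with $\mu_y(X_o)=y$ and*

$$\mu_yP_t=\mu_{\phi^d_t(y)}\qquad(y\in K,\ t\ge0).$$

*For every local $f$, the map $y\mapsto\mu_y(f)$ is $C^1$.*

*(iii) For every $x\in\Delta$ there is $y\in K$ such that, for all $t\ge0$ and all local $f$,*

$$|m(T+t,x)-\phi^d_t(y)|\le\frac Cd\,e^{-ct}\rho_t(y),\qquad|\nu_xP_{T+t}(f)-\mu_{\phi_t^d(y)}(f)|\le C_{f,d}\,e^{-ct}\rho_t(y),$$

*where $\rho_t(y)=\min\{1,\|D\phi^d_t(y)^{-1}\|^{-1}\}$.*

*(iv) For every $y\in K$ there is $x\in K$ with $|m(t,x)-\phi^d_t(y)|\le\frac Cde^{-ct}$ for all $t\ge0$.*

The proof is given in Sections 6.1–6.3. The factor $\rho_t$ gives (iii) its content near a stable equilibrium, where any two solutions approach each other anyway. It says that the error is exponentially small even compared with the most strongly contracted direction of the closed equation. By (ii), every property of $F$ on $K$ that survives $C^1$-small perturbations passes to the particle system for large $d$.

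### 4.3 Case Specific Results

#### Case 1: Two States

**Corollary 2.** *If $|\mathcal S|=2$, then (A1) implies (A2). Thus, for large $d$, every two-state model with positive rates has an exact scalar closure in the sense of Theorem 1.*

This covers SIS epidemics with spontaneous infections, and also models that are neither monotone nor reversible.

#### Case 2: Random Regular Graphs

**Corollary 3.** *Assume (A1), (A2) and $d\ge d_0$. Let $G^N$ be a uniformly random simple $d$-regular graph on $N$ vertices, and let the initial states be i.i.d. with law $x$. For every particle $k$, state $s$ and time $t$, the solution $m(t,x)$ of the equation in Theorem 1(i) satisfies*

$$\mathbb E\,\big|\mathbb P(S_k(t)=s\mid G^N)-m_s(t,x)\big|\le\frac{C_d\,e^{Ct}}N .$$

*For $t\ge T$, one may replace $m(t,x)$ by $\phi^d_{t-T}(y)$, with $y$ as in Theorem 1(iii), at the additional cost $Ce^{-ct}/d$.*

Both corollaries are proved in Section 6.4.

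## 5. Examples

### 5.1 A Model at the Threshold

**Model.** Let $\mathcal S=\{-1,0,1\}$ and $\beta\ge1$, and write $\bar h$ for the average state of the neighbors of a particle.

- From $a=\pm1$, the particle moves to $0$ at rate $\frac12+\frac{a\bar h}8$ and to $-a$ at rate $\frac14-\frac{a\bar h}8$.
- From $0$, it moves to $\pm1$ at rate $\frac12\big(\beta-\frac12\pm\frac{\bar h}8\big)$.

These rates satisfy (A1). In the coordinates $u=x_1-x_{-1}$ and $w=x_1+x_{-1}$, the mean field equation is

$$\dot u=-\tfrac78u,\qquad\dot w=\beta-\tfrac12-\beta w-\tfrac18u^2.\tag{2}$$

**Proposition 4.** *In this model, (A2) holds if and only if $\beta<2$. Let $d\ge2$, and consider the two i.i.d. initial laws with $(u,w)=(0,1)$ and $(u,w)=(0,0)$.*

*(a) If $\beta\ge2$, there is a time at which the two marginals are equal and have different derivatives. Hence no equation of the form $\partial_tm=\tilde F(t,m)$ holds for both.*

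*(b) If $\beta>2$, no vector field sufficiently $C^1$-close to $F$ on a convex subset of $\Delta$ has solutions that follow both marginals with error $\mathcal O(e^{-2t})$.*

In (b), the error therefore decays more slowly than the mode $e^{-\beta t}$ that the equation is meant to describe. We do not claim that (A2) is necessary for every model. Independent particles, for instance, always have an exact closure.

### 5.2 A Chaotic Model

**Model.** Let $\mathcal S=\{-1,1\}^3$. Put $(\gamma_1,\gamma_2,\gamma_3)=(10,1,\frac83)$ and

$$g_1(c)=10c_2,\qquad g_2(c)=28c_1-c_1c_3/\delta,\qquad g_3(c)=c_1c_2/\delta .$$

The generator $Q^c$ is the sum of three mechanisms. A particle in state $a$

- flips its $i$-th bit at rate $\gamma_i/2+\mathbf 1\{c_i\ne a_i\}\,(B+c_ig_i(c))$;
- jumps to each other state at rate $\eta$;
- adopts the whole state $c$ at rate $A$.

Let $\mathcal E$ be a trapping ellipsoid of the Lorenz field

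$$\Lambda(w)=\big(10(w_2-w_1),\ 28w_1-w_2-w_1w_3,\ w_1w_2-\tfrac83w_3\big).$$

**Proposition 5.** *For every $\theta>0$ there are $\delta,B,\eta,A>0$ such that (A1) and (A2) hold and the following is true for all large $d$. There are symmetric laws $(\pi_w)_{w\in\mathcal E}$, continuous in $w$, under which the three bits have mean $\delta w$. They satisfy $\pi_wP_t=\pi_{\psi_t(w)}$, where $\psi_t$ is the flow of a field within $\theta$ of $\Lambda$ in $C^1(\mathcal E)$. For small $\theta$, the map $\mu\mapsto\mu P_1$ has positive topological entropy on this family.*

By Theorem 1(iv), each of these trajectories is followed asymptotically by the marginal of a system with i.i.d. initial states. Both propositions are proved in Section 6.5.

## 6. Proofs

In Sections 6.1–6.3 and in the appendix, $d$ is larger than a constant that depends only on the rates.

### 6.1 Two Estimates

Let $h_t$ be any measurable path in $\Delta$, and let $\partial_tU_t=U_tQ(h_t)$ with $U_0=I$. By (A1), Doeblin's argument and Grönwall's lemma, there are $\kappa,M>0$ and $C_0\ge1$ such that, on $V$,

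$$e^{-Mt}\le\|U_t\|\le C_0e^{-\kappa t}.\tag{3}$$

Fix an integer $n\ge3$ with $n\kappa\ge2M$.

**Lemma 6 (Covariances).** *Assume (A1). Let $\mu\in\mathcal R$ and $f,g\in\mathcal D$, and put $\gamma_j(f)=\|\nabla_jf\|_{L^2(\mu)}$. Then*

$$|\mathrm{Cov}_\mu(f,g)|\le C\sum_j\gamma_j(f)\gamma_j(g)+C\epsilon\,\|\gamma(f)\|_{\ell^2}\|\gamma(g)\|_{\ell^2}.$$

The functions $X_o$ and $h_o$ depend on disjoint sets of particles, and $\|\gamma(h_o)\|_{\ell^2}\le C\epsilon$. Since $\mathcal LX_o=\Theta:=X_oQ(h_o)$, the lemma gives

$$\|h_o-\mu(X_o)\|_{L^2(\mu)}\le C\epsilon,\qquad|\partial_tm-F(m)|\le C\epsilon^2.\tag{4}$$

For an observable $f$, put $\bar\nabla_{\mathbf j}f=\sum_u\nabla_{\mathbf j}f^u$. For $\mu\in\mathcal R$, define

$$p_\mu(f)=\mu(\bar\nabla_of),\qquad a_k^2=\sum_{\mathbf j}|\mu(\bar\nabla_{\mathbf j}f)|^2,\qquad b_k^2=\sum_{\mathbf j}\mu\big(|\bar\nabla_{\mathbf j}f|^2\big),$$

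where both sums run over $\mathbf j\in\mathbb T_d^k$ with $j_1=o$. Set

$$[f]_\mu=a_2+\dots+a_{n-1}+b_n,\qquad[f]=\sup_{\mu\in\mathcal R}[f]_\mu<\infty .$$

The linear form $p_\mu(f)$ measures the sensitivity of $f$ to the marginal. The seminorm $[f]_\mu$ measures its sensitivity to correlations.

We treat vector-valued observables componentwise. Thus $p_\mu(X_o)=\mathrm{Id}$ and $[X_o]=0$. Next, $\bar\nabla_o\Theta(\alpha)=\alpha Q(h_o)+h_oQ(\alpha)$. The second derivatives of $\Theta$ are $\mathcal O(1/d)$ on edges and zero elsewhere, and the higher ones vanish. Hence

$$p_\mu(\Theta)=DF(\mu(X_o)),\qquad[\Theta]\le C\epsilon.\tag{5}$$

**Lemma 7 (Separation of marginal and correlations).** *Assume (A1). There is a constant $C_1$, and for each $T$ a constant $C_T$, with the following property. Let $\mu\in\mathcal R$, $x=\mu(X_o)$, $t\le T$ and $\mu'=\mu P_t$. For every observable $f$,*

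$$|p_\mu(P_tf)-p_{\mu'}(f)\,D\phi_t(x)|\le C_T\,\epsilon\,\big(|p_{\mu'}(f)|+[f]_{\mu'}\big),$$

$$[P_tf]_\mu\le C_1\|U_t(x)\|^2[f]_{\mu'}+C_T\,\epsilon\,\big(|p_{\mu'}(f)|+[f]_{\mu'}\big).$$

Lemmas 6 and 7 are proved in the appendix.

The supremum in (A2) is submultiplicative in $t$, and $\|U_t\|\to0$ by (3). We can therefore fix $T\ge2$ such that, for all $x\in\Delta$,

$$C_1\|U_T(x)\|^2\le\tfrac1{16}\,\ell(x),\qquad\text{where }\ \ell(x)=\min\{1,\|D\phi_T(x)^{-1}\|^{-1}\}.\tag{6}$$

The function $\ell$ is Lipschitz and bounded below. From now on we absorb the dependence on $T$ into $C$.

### 6.2 Perturbations and Cones

Let $\mu\in\mathcal R$, and let $\lambda$ be a linear functional on observables that vanishes on constants. Put $v=\lambda(X_o)\in V$. Let $z$ be the least constant such that

$$|\lambda(f)-p_\mu(f)\,v|\le z\,[f]_\mu\qquad\text{for all observables }f.\tag{7}$$

We call $\lambda$ a *perturbation* of $\mu$ if $z<\infty$. Define $\lambda_t(f)=\lambda(P_tf)$. Let $v_t,z_t$ be its parameters relative to $\mu P_t$, and let $m_t=\mu P_t(X_o)$.

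For $t\le T$ we have

$$|v_t-D\phi_t(m_0)v_0|\le C\epsilon(|v_0|+z_0),\qquad z_t\le C_1\|U_t(m_0)\|^2z_0+C\epsilon(|v_0|+z_0).\tag{8}$$

For the first inequality, apply (7) to $P_tX_o$ and use Lemma 7. For the second, subtract a linear function of $X_o$ from $f$ so that $p_{\mu P_t}(f)=0$. This changes neither side of the inequality that defines $z_t$. Then apply (7) to $P_tf$ and use Lemma 7 again.

**Lemma 8 (Cones).** *Let $\lambda$ be a perturbation of $\mu\in\mathcal R$.*

*(a) Suppose that $v_0\neq0$ and $z_0\le C_2\epsilon|v_0|$, where $C_2$ depends only on the rates. Then, for all $t\ge0$,*

$$v_t\ne0,\qquad z_t\le C\epsilon|v_t|,\qquad|v_{t+T}|\ge\tfrac{15}{16}\,\ell(m_t)\,|v_t| .$$

*(b) Suppose that $v_t=0$ for some $t$. Then*

$$|v_s|\le C\epsilon\,8^{-s/T}z_0\quad(0\le s\le t),\qquad z_t\le Cz_0\prod_{1\le i\le t/T}\frac{\ell(m_{t-iT})}8 .$$

*Proof.* By (8), for $0\le s'-s\le T$,

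$$|v_s|\le C(|v_{s'}|+\epsilon z_s),\qquad|v_{s'}|\le C(|v_s|+\epsilon z_s),\qquad z_{s'}\le C(z_s+\epsilon|v_s|).\tag{9}$$

Over a full block of length $T$, write $(v,z)$ and $(v',z')$ for the values at its two ends. By (6) and (8), there is $\zeta=C\epsilon\le\frac1{32}$ such that

$$|v'|\ge\ell\,\big(|v|-\zeta(|v|+z)\big),\qquad z'\le\ell\,\big(\tfrac1{16}z+\zeta(|v|+z)\big),\tag{10}$$

where $\ell$ is evaluated at the start of the block. If $v\ne0$ and $z\le|v|$, this yields

$$|v'|\ge\tfrac{15}{16}\ell|v|,\qquad\frac{z'}{|v'|}\le\frac1{15}\,\frac z{|v|}+3\zeta<1.\tag{11}$$

Cut $[0,t]$ into an initial piece of length less than $T$, followed by full blocks. Part (a) follows from (9) on the initial piece and from (11) on the blocks.

In (b), we have $|v|\le z$ at every block endpoint, since otherwise (11) would give $v_t\neq0$. So (10) gives $z'\le\ell z/8$ and $|v|\le|v'|/\ell+2\zeta z$. Backward induction from $v_t=0$ shows that $|v|\le3\zeta z$ at all block endpoints. On the initial piece, (9) then gives $|v_0|\le C\epsilon z_0$ and $z_s\le Cz_0$. Multiplying the block estimates, and using (9) inside each block, proves (b). ∎

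The perturbations that we need come from varying $t$ and $x$. For $\delta t\in\mathbb R$ and $\delta x\in V$, let

$$\lambda(f)=\delta t\;\nu_x(\mathcal Lf)+D_x\nu_x(f)\,\delta x .$$

Then $\lambda_t(f)$ is the derivative of $\nu_xP_t(f)$ in the direction $(\delta t,\delta x)$. By re-rooting, $D_x\nu_x(f)=p_{\nu_x}(f)$. By (1), re-rooting and independence, for any neighbor $l$ of $o$,

$$\nu_x(\mathcal Lf)=\nu_x\big[\bar\nabla_of(xQ(X_l))\big]=p_{\nu_x}(f)F(x)+\sum_cx_c\,\nu_x(\bar\nabla_{(o,l)}f)\big(xQ(e_c-x),\,e_c-x\big).$$

All $d$ neighbors contribute equally to $a_2^2$, so the last sum is at most $C\epsilon a_2$ in absolute value. Hence

$$v_0=\delta x+\delta t\,F(x),\qquad z_0\le C\epsilon|\delta t|.\tag{12}$$

### 6.3 Proof of Theorem 1

The idea is to fix a marginal $y$ and to produce it from an i.i.d. start that lies as far in the past as possible.

**Step 1: the set $K$.** By (A1), there is $c_0\in(0,1/|\mathcal S|)$ such that $F_s(x)\ge2c_0$ whenever $x_s\le c_0$. Call a curve *admissible* if its velocity is within $c_0$ of $F$. An admissible curve cannot leave $\Delta$, and all its coordinates are at least $c_0$ from time $1$ on.

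Let $H(x)=\sum_s\log x_s$ and $K=\{x\in\Delta:H(x)\ge-L_0\}$. Choose $L_0$ so large that $K\supset\{\min_sx_s\ge c_0/2\}$, and that $\nabla H(x)\cdot Z\ge1$ whenever $x\in\partial K$ and $|Z-F(x)|\le c_0$. Admissible curves then cross $\partial K$ only inward, and they do so transversally. By (4), each $m(\cdot,x)$ is admissible.

**Step 2: proof of (i).** Take $\delta t=0$ in (12). Lemma 8(a) shows that $D_xm(t,x)$ is invertible. So

$$Z(t,x)=D_xm(t,x)^{-1}\,\partial_tm(t,x)$$

is smooth. The perturbation with $(\delta t,\delta x)=(1,-Z(t,x))$ has $v_t=0$ and $z_0\le C\epsilon$. By Lemma 8(b),

$$|Z(t,x)-F(x)|=|v_0|\le C\epsilon^2 .$$

Call a solution of $\xi'(r)=-Z(r,\xi(r))$ a *fiber*. Along a fiber, $m(r,\xi(r))$ is constant. A fiber run with $r$ decreasing is an admissible curve. So the fiber through $(t,x)$ extends down to $r=0$, where $\xi(0)=m(t,x)$. By uniqueness for this differential equation, $m(t,x)$ determines $x$. Thus $m(t,\cdot)$ is an embedding.

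We have $F_{d,t}(m(t,x))=\nu_xP_t(\Theta)$. The bound on $F_{d,t}-F$ is (4). For the derivative, take $\delta t=0$ and combine (5), (7) and Lemma 8(a):

$$|DF_{d,t}\,v_t-DF\,v_t|\le z_t[\Theta]\le C\epsilon^2|v_t| .$$

**Step 3: the laws $\mu_y$.** For $y\in K$, let $\xi(r,y)$ be the fiber with $\xi(0,y)=y$. Let $\tau(y)\in[0,\infty]$ be the first time it meets $\partial K$. By transversality, $\tau$ is continuous, and it is smooth where it is finite. For $R\ge0$ put $\tau_R=\min(\tau,R)$ and

$$\mu^R_y=\nu_{\xi(\tau_R,y)}P_{\tau_R}.$$

This law has marginal $y$. Running fibers down to time $0$, as in Step 2, gives the following fact.

> (∗) If $x\in K$ and $y=m(t,x)$, then $y\in K$, $\tau(y)\ge t$ and $\nu_xP_t=\mu^t_y$. If $x\in\partial K$, then $\tau(y)=t$.

Along any fiber, (7) and Lemma 8(b) give

$$\Big|\frac d{dr}\,\nu_{\xi(r)}P_r(f)\Big|\le C\epsilon\,[f]\prod_{1\le i\le r/T}\frac{\ell\big(m(r-iT,\xi(r))\big)}8,\tag{13}$$

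$$\Big|\frac d{dr}\,m(r-a,\xi(r))\Big|\le C\epsilon^2\,8^{-(r-a)/T}\qquad(0\le a\le r).\tag{14}$$

Since $\ell\le1$, the bound (13) shows that $\mu^R_y(f)$ converges as $R\to\infty$, uniformly in $y$. The limits define a symmetric law $\mu_y$. We set

$$F_d(y)=\mu_y(\Theta).$$

**Step 4: Lipschitz bounds.** The map $y\mapsto(\tau_R,\xi(\tau_R,y))$ is Lipschitz. At almost every $y$, its derivative in a direction $w$ is a pair $(\delta t,\delta x)$ of one of two kinds. Either $\delta t=0$, or the base point lies on $\partial K$ and $\delta x$ is tangent to $\partial K$.

In the second case $\nabla H\cdot v_0=\delta t\,\nabla H\cdot F$. So in both cases $|\delta t|\le C|v_0|$, and hence $z_0\le C\epsilon|v_0|$ by (12). Also $v_{\tau_R}=w$. Lemma 8(a) therefore gives

$$|D_y\mu^R_y(f)-p_{\mu^R_y}(f)|\le C\epsilon[f]\qquad\text{almost everywhere.}\tag{15}$$

Since $K$ is convex, $y\mapsto\mu_y(f)$ is Lipschitz. By (4), (5) and (15), the field $F_d-F$ is bounded by $C\epsilon^2$ and is $C\epsilon^2$-Lipschitz.

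**Step 5: invariance.** Let $y'$ be the marginal of $\mu_yP_t$. We claim that

$$\mu_yP_t=\mu_{y'}\qquad\text{and}\qquad\tau(y')=\tau(y)+t .$$

If $\tau(y)<\infty$, this is (∗) for a point of $\partial K$. If $\tau(y)=\infty$, then (∗) gives $\mu^R_yP_t=\mu^{R+t}_{y_R}$ with $\tau(y_R)\ge R+t$. By the Feller property, $y_R\to y'$. The claim follows from uniform convergence and continuity.

So the marginal $y(t)$ of $\mu_yP_t$ satisfies $\dot y(t)=\mu_{y(t)}(\Theta)=F_d(y(t))$. This is the identity in (ii).

**Step 6: continuous differentiability.** Where $\tau<\infty$, the map $y\mapsto\mu_y(f)$ is smooth. Now let $\tau(y_*)=\infty$. Fix an integer $L$, a ball around $y_*$ on which $\tau>LT$, and $R>LT$. For $y$ in this ball, put

$$\bar\mu_y=\nu_{\xi(\tau_R,y)}P_{\tau_R-LT}.$$

Let $\bar\lambda$ be the perturbation of Step 4, taken at time $\tau_R-LT$. It is the derivative of $\bar\mu_y$ in the direction $w$. Write $\ell_1,\dots,\ell_L$ for the values of $\ell$ at the starts of the last $L$ blocks. By Lemma 8(a), the parameters of $\bar\lambda$ satisfy

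$$\bar z\le|\bar v|\le|w|\prod_{i=1}^L\frac{16}{15\,\ell_i}.\tag{16}$$

For $\alpha\in V$, the functional $\lambda'(g)=p_{\bar\mu_y}(g)\alpha$ is a perturbation of $\bar\mu_y$ with $v=\alpha$ and $z=0$. By Lemma 8(a), the matrix $p_{\bar\mu_y}(P_{LT}X_o)$ is invertible, and its inverse is bounded by $C_L$. Choose $\alpha$ so that $\lambda'(P_{LT}X_o)=w$.

The perturbation $\bar\lambda-\lambda'$ has $z=\bar z$ initially and $v=0$ at time $LT$. By Lemma 8(b) and (16), its parameter $z$ at time $LT$ is at most $C7^{-L}|w|$. Thus, almost everywhere on the ball,

$$\big|D_y\mu^R_y(f)-p_{\bar\mu_y}(P_{LT}f)\;p_{\bar\mu_y}(P_{LT}X_o)^{-1}\big|\le C7^{-L}[f].$$

The entries of $p_{\bar\mu_y}(g)$ are means of fixed observables under $\bar\mu_y$. By (16), they are Lipschitz in $y$, uniformly in $R$. So the essential oscillation of $D_y\mu^R_y(f)$ on a ball of small radius $r$ around $y_*$ is at most $C7^{-L}[f]+C_{L,f,d}\,r$.

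This bound passes to the weak limit $D_y\mu_y(f)$. Let $r\to0$ and then $L\to\infty$. We find that the gradient of the Lipschitz function $y\mapsto\mu_y(f)$ has essential oscillation zero at every point. The function is therefore $C^1$, and (ii) is proved.

**Step 7: proof of (iii).** Fix $x\in\Delta$. For $J\ge1$, let

$$x_J=m(JT,x),\qquad\omega_J=\prod_{i=1}^{J-1}\frac{\ell(x_i)}7 .$$

Let $\xi$ be the fiber through $(JT,x)$. When run downward, it is in $K$ after time at most $1$. So $\tau(x_J)\ge JT-1$.

For $r$ between $JT$ and $\tau(x_J)$, and for $1\le i\le J-1$, integrating (14) gives

$$|m(r-iT,\xi(r))-x_{J-i}|\le C\epsilon^2 .$$

The corresponding factors in (13) are therefore at most $\ell(x_{J-i})/7$. The remaining factors are at most $1/8$. Integrating (13) between $JT$ and $\tau(x_J)$, we obtain

$$|\nu_xP_{JT}(f)-\mu_{x_J}(f)|\le C\epsilon\,\omega_J\,[f].\tag{17}$$

Lemma 7 gives $[P_sX_o]\le C\epsilon$ for $s\le T$. So (17) and (ii) imply

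$$|m(JT+s,x)-\phi^d_s(x_J)|\le C\epsilon^2\omega_J\qquad(0\le s\le T).\tag{18}$$

Each $x_J$ is at distance at least $c_0/2$ from $\partial K$, and $\phi_T^d$ is $C\epsilon^2$-close to $\phi_T$ in $C^1$. Hence the inverse $\chi$ of $\phi_T^d$ is defined on a ball of constant radius around $x_{J+1}$, and is $2/\ell(x_J)$-Lipschitz there.

Consider sequences $(y_J)_{J\ge1}$ with $|y_J-x_J|\le C'\epsilon^2\omega_J$, and the metric $\sup_J|y_J-y'_J|/\omega_J$. For a large constant $C'$, the bound (18) shows that the map $(y_J)\mapsto(\chi(y_{J+1}))$ preserves this set. It contracts distances by the factor $2/7$. Its fixed point is an orbit $y_J=\phi^d_{(J-1)T}(y)$ with $y\in K$.

Along this orbit,

$$\rho_{(J-1)T}(y)\ge\prod_{i=1}^{J-1}\frac{\ell(x_i)}2,\qquad\text{so that}\qquad\omega_J\le(2/7)^{J-1}\rho_{(J-1)T}(y).$$

Within one block, $\rho_t$ changes by at most a constant factor. The first bound of (iii) now follows from (18). The second follows from (17), applied to $P_sf$, and from the Lipschitz bound of Step 4.

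**Step 8: proof of (iv).** Fix $t$, and let $\xi$ be the fiber that starts from $y'=\phi^d_t(y)$. By Step 5, $\tau(y')\ge t$. Put $x^{(t)}=\xi(t)$.

Fix $s\le t$, and let $r$ increase from $t$ to $\tau(y')$. By (14), the marginal of $\nu_{\xi(r)}P_{r-t+s}$ converges to a point $y''$ with

$$|m(s,x^{(t)})-y''|\le C\epsilon^28^{-s/T}.$$

By (∗), the law itself converges to $\mu_{y''}$. Applying $P_{t-s}$ gives $\mu_{y''}P_{t-s}=\mu_{y'}$. Since the flow is injective, $y''=\phi^d_s(y)$. Any limit point $x$ of $x^{(t)}$ as $t\to\infty$ satisfies (iv). ∎

### 6.4 Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Let $u\in[0,1]$ be the mass of state $1$. Let $a(u)$ and $b(u)$ be the rates of $0\to1$ and $1\to0$. They are affine and positive, and $F(u)=(1-u)a(u)-ub(u)$. On the line $V$, the matrix $Q$ acts as multiplication by $-(a+b)$. Because $a$ and $b$ are affine,

$$2(a+b)+F'=\big(a+(1-u)a'\big)+\big(b-ub'\big)=a(1)+b(0).$$

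Therefore $\|U_t(x)\|^2\|D\phi_t(x)^{-1}\|=e^{-(a(1)+b(0))t}<1$ for every $x$ and every $t>0$. ∎

*Proof of Corollary 3.* Let $\bar q=\max_{a,c}|Q^c_{aa}|$. Give each particle a Poisson clock of rate $\bar q$. At each ring, the particle reads the state $c$ of a uniformly chosen neighbor and updates by the kernel $I+Q^c/\bar q$.

On $\mathbb T_d$, trace these readings backward from $(o,t)$. This explores a subtree whose size $Y$ is dominated by a Yule process. Hence $\mathbb EY^2\le2e^{2\bar qt}$.

Copy the exploration to $G^N$ through a uniformly chosen covering map that sends $o$ to $k$. If this map is injective on the explored subtree, the two systems can be coupled so that the states of $o$ and $k$ agree at time $t$. In the configuration model, revealing the edges of the subtree one at a time shows that injectivity fails with probability at most $CY^2/N$. The configuration model is simple with probability at least $c_d>0$, and is then uniform (Bollobás 1980). This proves the first claim. The second follows from Theorem 1(iii). ∎

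### 6.5 Proofs of Propositions 4 and 5

*Proof of Proposition 4.* The rates give

$$\mathcal LS_o=-S_o+\tfrac18\bar h_o,\qquad\mathcal LS_o^2=\beta-\tfrac12-\beta S_o^2-\tfrac18S_o\bar h_o ,$$

and (2) follows. In the coordinates $(u,w)$, the operators $U_t$ and $D\phi_t$ are generated by

$$\begin{pmatrix}-1&0\\-u(t)/8&-\beta\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}-7/8&0\\-u(t)/4&-\beta\end{pmatrix},\qquad\text{with }u(t)=u(0)e^{-7t/8}.$$

Solving these triangular systems gives $\|U_t\|\le Ce^{-t}$ and $\|D\phi_t^{-1}\|\le Ce^{\beta t}$. The eigenvalues give the matching lower bounds with constant $1$. So (A2) holds exactly when $\beta<2$.

For both initial laws, $\mathbb ES_o(t)=0$ at all times. Let $D_r(t)$ be the difference between their values of $\mathbb E[S_o(t)S_j(t)]$, where $\mathrm{dist}(o,j)=r$. Then $D_0(0)=1$, $D_r(0)=0$ for $r\ge1$, and

$$\dot D_0=-\beta D_0-\tfrac18D_1,\qquad\dot D_r=-2D_r+\tfrac1{4d}D_{r-1}+\tfrac{d-1}{4d}D_{r+1}\quad(r\ge1).$$

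Let $\mathsf J$ be the tridiagonal matrix of the equations with $r\ge1$. Its off-diagonal entries are nonnegative, so

$$D_1=k*D_0,\qquad k(t)=\tfrac1{4d}(e^{t\mathsf J})_{11}\ge\tfrac1{4d}e^{-2t}.$$

(a) Suppose that $D_0>0$ at all times. Then $D_1(t)\ge c_de^{-2t}$ for $t\ge1$. Since $\beta\ge2$, it follows that $(e^{\beta t}D_0)'\le-c_d/8$ for $t\ge1$, which is a contradiction. So $D_0$ has a first zero. At that time $\dot D_0=-D_1/8<0$.

(b) Suppose that two such solutions exist for a field at $C^1$-distance $\theta$ from $F$. Their difference $(\delta u,\delta w)$ satisfies

$$\delta u=\mathcal O(e^{-2t}),\qquad|\delta\dot w+\beta\,\delta w|\le C\theta|\delta w|+C|\delta u| .$$

If $C\theta<\beta-2$, then $\delta w=\mathcal O(e^{-2t})$, and hence $D_0=\mathcal O(e^{-2t})$.

The Laplace transforms satisfy $(p+\beta+\hat k(p)/8)\hat D_0(p)=1$. So $\hat k$ would extend meromorphically to $\mathrm{Re}\,p>-2$. But $g=4d\,\hat k$ solves $g=1/(p+2-b^2g)$, where $b=\sqrt{d-1}/(4d)$. It therefore has a square-root branch point at $p=-2+2b$, which is a contradiction. ∎

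*Proof of Proposition 5.* The third mechanism does not change $F$, and it multiplies $U_t$ by $e^{-At}$. So, once the other parameters are fixed, (A2) holds for large $A$.

First take $\eta=0$ and $B>g_*:=\max_{i,c}|g_i(c)|$. Write $\langle\cdot\rangle$ for the mean under $x\in\Delta$. We use the coordinates

$$u_i=\langle c_i\rangle,\qquad k_I=\Big\langle\prod_{i\in I}(c_i-u_i)\Big\rangle\quad(|I|\ge2).$$

Under the first mechanism, the bits of a particle flip independently given the field. So the mean field equation reads

$$\dot u_i=-\gamma_iu_i+\langle g_i\rangle-u_i\langle c_ig_i\rangle,\qquad\dot k_I=-\sum_{i\in I}\big(\gamma_i+B+\langle c_ig_i\rangle\big)\,k_I .$$

The manifold $\{k=0\}$ is invariant. On it, $\dot u_i=-\gamma_iu_i+(1-u_i^2)g_i(u)$. In the variable $w=u/\delta$, this field is $\Lambda+\mathcal O(\delta^2)$ in $C^1$ on a neighborhood of $\mathcal E$.

Fix $\delta$ so small that this error is below $\theta/2$, and that all eight states have mass above $1/16$ on this piece of the manifold. The equations for $u$ do not contain $B$, while the normal contraction rate is at least $2(B-g_*)$. So, for large $B$, this piece is normally attracting.

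We use the persistence theorem for such manifolds (Fenichel 1971; Hirsch, Pugh and Shub 1977). It states that every field sufficiently $C^1$-close has a locally invariant $C^1$ graph $k=\Gamma(w)$ over $\mathcal E$, with $\Gamma$ small in $C^1$. For small $\theta$ this graph is forward invariant, because $\mathcal E$ is trapping.

Now choose $\eta>0$ small, then $A$ large, and then $d$ large. By Theorem 1(ii), $F_d$ is such a field. We let $\pi_w=\mu_y$, where $y$ is the point of the graph above $w$.

Tucker (2002) proved that $\Lambda$ has a geometric Lorenz attractor. Such an attractor contains a suspended hyperbolic horseshoe, and horseshoes persist under $C^1$-small perturbations (Araújo and Pacifico 2010). So $\psi_1$ has positive topological entropy for small $\theta$. Finally, $w\mapsto\pi_w$ is a homeomorphism onto its image, and it conjugates $\psi_1$ to $\mu\mapsto\mu P_1$. ∎

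## 7. Conclusion

On regular trees of large degree, and under a gap condition, correlations between neighbors change the mean field drift but do not raise the dimension of the equation. The condition costs nothing for two-state models with positive rates. In a three-state family it locates the breakdown of the closure exactly. Since the closed equation is $C^1$-close to the mean field equation, it inherits its robust phenomena, including chaos.

Several restrictions remain. We use positive rates to control derivatives of the semigroup, so absorbing states are excluded. We use the symmetry of the tree to obtain the exponent $2$, so sparse graphs sampled from a general graphon are not covered. On finite graphs, our bound is informative only up to times of order $\log N$. Removing this last restriction would connect the closure to steady states.

## Appendix A. Lemmas

We treat two settings at once.

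- **(F)** Here $f\in\mathcal D$ and $G_{\mathbf j}=\nabla_{\mathbf j}f$. Sums run over all tuples $\mathbf j$ of $k$ distinct vertices.
- **(O)** Here $f$ is an observable and $G_{\mathbf j}=\bar\nabla_{\mathbf j}f$. Sums run over such tuples with $j_1=o$.

For $\mu\in\mathcal R$ and an array $Y$, put $\|Y\|_k^2=\sum_{\mathbf j}\mu(|Y_{\mathbf j}|^2)$. Let $b_k=\|G\|_k$ and $b_0=0$. In setting (O), this agrees with Section 6.1.

### A.1 Commuting Derivatives with the Generator (Lemma 9)

**Lemma 9.** *Let $G'$ be the array associated with $\mathcal Lf$. For distinct $j_1,\dots,j_k$ with $k\le n$,*

$$G'_{\mathbf j}(\alpha_1,\dots,\alpha_k)=\mathcal LG_{\mathbf j}(\alpha_1,\dots,\alpha_k)+\sum_{p=1}^kG_{\mathbf j}(\dots,\alpha_pQ(h_{j_p}),\dots)+W_{\mathbf j}+E_{\mathbf j}.\tag{19}$$

*Here*

$$W_{\mathbf j}=\frac1d\sum_{p=1}^k\sum_{i\sim j_p}G_{\mathbf j[p\to i]}(\dots,X_iQ(\alpha_p),\dots),$$

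*where $\mathbf j[p\to i]$ is $\mathbf j$ with $j_p$ replaced by $i$. The last two terms satisfy*

$$\|W\|_k\le C\epsilon\,b_k,\qquad\|E\|_k\le C\epsilon\,(b_{k-1}+b_k+b_{k+1}),$$

*with one exception: for $k=1$ in setting (O), we only have $\|W\|_1\le Cb_1$.*

*Proof.* Let $I=\{j_1,\dots,j_k\}$, and write $\alpha_l$ for the vector attached to $l\in I$. We differentiate the term $(i,l)$ of (1). In setting (O), we then sum over translates. There are four cases.

1. If $i,l\notin I$, we obtain the term $(i,l)$ of $\mathcal LG_{\mathbf j}$.

2. If $i\in I$ and $l\notin I$, we obtain $\frac1dG_{\mathbf j}$ with $\alpha_i$ replaced by $\alpha_iQ(X_l)$.

3. If $i\notin I$ and $l\in I$, we obtain $\frac1d\sum_c(\alpha_l)_c\,\partial_i^{X_iQ^c}\partial_l^{e_c}$ applied to the remaining derivatives of $f$. At the current configuration, $\partial_l^{e_c}=\mathrm{Id}+\partial_l^{e_c-X_l}$. The identity gives the corresponding term of $W_{\mathbf j}$. The rest is at most $\frac Cd|G_{I\cup\{i\}}|$. The same bound holds for the term $(i,l)$ of $\mathcal LG_{\mathbf j}$, which we add and subtract.

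4. If $i,l\in I$, the same splitting bounds the result by $\frac Cd(|G_{I\setminus\{l\}}|+|G_I|)$. This also bounds the contribution of $l$ to $\alpha_iQ(h_i)$ in (19), which we add and subtract. The corresponding term of $W_{\mathbf j}$ has a repeated index and vanishes.

This proves (19), with

$$|E_{\mathbf j}|\le\frac Cd\sum_{l\in I}\ \sum_{i\sim l,\ i\notin I}|G_{I\cup\{i\}}|+\frac Cd\sum_{l\in I}\ \sum_{i\sim l,\ i\in I}\big(|G_{I\setminus\{l\}}|+|G_I|\big).$$

By Minkowski's inequality, it suffices to estimate these sums with each $|G_{\mathbf j}|$ replaced by its $L^2(\mu)$ norm.

The first sum contributes at most $C\epsilon b_{k+1}$, by the Cauchy–Schwarz inequality over the neighbors $i$. In the second sum, each set $I\setminus\{l\}$ arises from at most $kd$ choices of $l$. So these terms contribute at most $C\epsilon b_{k-1}$; in setting (O), we first re-root at $i$. The terms $|G_I|$ contribute at most $Cb_k/d$.

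The $p$-th term of $W$ is bounded by an average over neighbors in the coordinate $p$, so the spectral radius bound applies. In setting (O), we first re-root at another coordinate, which is possible when $k\ge2$. For $k=1$, symmetry gives $\|W\|_1\le Cb_1$. ∎

### A.2 Evolution of the Derivatives (Lemma 10)

Fix $T>0$ and $t\le T$. Let $\sigma_r$ be the process started from $\mu$, and let $\mu_r=\mu P_r$. Let $G(r)$, $W(r)$ and $E(r)$ be the arrays associated with $P_{t-r}f$. Their norms, including $b_k(r)$, are taken under $\mu_r$.

Let $U^j_r$ solve $\partial_rU^j_r=U^j_rQ(h_j(\sigma_r))$ with $U^j_0=I$. Write $U^{\mathbf j}_rG_{\mathbf j}$ for the form obtained by replacing each $\alpha_p$ with $\alpha_pU^{j_p}_r$.

**Lemma 10.** *For $1\le n'\le n$,*

$$\sum_{k\le n'+1}\int_0^tb_k(r)\,dr\le C_T\sum_{k\le n'}b_k(t).\tag{20}$$

*Moreover,*

$$G_{\mathbf j}(0,\sigma_0)=\mathbb E\Big[U^{\mathbf j}_tG_{\mathbf j}(t,\sigma_t)+\int_0^tU^{\mathbf j}_r(W_{\mathbf j}+E_{\mathbf j})(r,\sigma_r)\,dr\ \Big|\ \sigma_0\Big].\tag{21}$$

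*Proof.* We have $\partial_rG=-G'$. The vectors $e_b-X_i$ with $b\neq\sigma_i$ form a basis of $V$. So (A1) gives

$$\mathcal L|G_{\mathbf j}|^2-2\langle G_{\mathbf j},\mathcal LG_{\mathbf j}\rangle=\sum_i\sum_{b\ne\sigma_i}Q(h_i)_{\sigma_ib}\,|G_{\mathbf j}(\sigma^{i,b})-G_{\mathbf j}(\sigma)|^2\ge c\sum_i|G_{(\mathbf j,i)}|^2 .$$

By Lemma 9 and Young's inequality,

$$\frac d{dr}b_k^2\ge c\,b_{k+1}^2-Cb_k(b_{k-1}+b_k+b_{k+1})\ge\frac c2b_{k+1}^2-C(b_{k-1}^2+b_k^2).$$

Sum over $k\le n'$ and apply Grönwall's lemma backward from time $t$. This bounds both $\sup_r\sum_{k\le n'}b_k(r)^2$ and $\int_0^tb_{n'+1}^2\,dr$ by $C_T\sum_{k\le n'}b_k(t)^2$. The estimate (20) follows.

By (19), the process

$$s\mapsto U^{\mathbf j}_sG_{\mathbf j}(s,\sigma_s)+\int_0^sU^{\mathbf j}_r(W_{\mathbf j}+E_{\mathbf j})(r,\sigma_r)\,dr$$

is a bounded martingale. This gives (21). ∎

### A.3 Proof of Lemma 6

Let $\mu=\nu_xP_t$, and put $\gamma_j^s=\|\nabla_jP_{t-s}f\|_{L^2(\nu_xP_s)}$ for $s\le t$. Choose $T'$ with $C_0e^{-\kappa T'}\le\frac14$.

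Apply Lemmas 9 and 10 in setting (F), with $n'=1$, on an interval $[s,s']$ of length at most $T'$. Together with (3), they give the entrywise bound

$$\gamma^s\le C_0e^{-\kappa(s'-s)}\gamma^{s'}+e,\qquad\|e\|_{\ell^2}\le C\epsilon\|\gamma^{s'}\|_{\ell^2}.$$

For large $d$, the norm $\|\gamma^s\|_{\ell^2}$ therefore at least halves over each block of length $T'$, going backward in time. Iterating the entrywise bound yields

$$\gamma^s\le Ce^{-c(t-s)}\big(\gamma(f)+e^s\big),\qquad e^s\ge0,\qquad\|e^s\|_{\ell^2}\le\epsilon\|\gamma(f)\|_{\ell^2}.\tag{22}$$

The same holds for the array $\tilde\gamma^s$ associated with $g$.

Let $\Gamma(f,g)=\mathcal L(fg)-f\mathcal Lg-g\mathcal Lf$. Then

$$\mathrm{Cov}_\mu(f,g)=\mathrm{Cov}_{\nu_x}(P_tf,P_tg)+\int_0^t\nu_xP_s\big(\Gamma(P_{t-s}f,P_{t-s}g)\big)\,ds .$$

The integrand is at most $C\sum_j\gamma^s_j\tilde\gamma^s_j$ in absolute value. Revealing the independent initial states one at a time bounds the first term by $C\sum_j\gamma^0_j\tilde\gamma^0_j$. Inserting (22) completes the proof. ∎

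### A.4 Proof of Lemma 7

We work in setting (O), with the notation of Section A.2. Define $a_k(r)$ in the same way as $b_k(r)$, and put $\Sigma=|p_{\mu'}(f)|+[f]_{\mu'}$.

Lemma 6 bounds the variance of each entry of $G_{\mathbf j}$. This gives $b_k\le a_k+Cb_{k+1}$, and therefore $\sum_{k\le n}b_k(t)\le C\Sigma$. By (20),

$$\sum_{k\le n+1}\int_0^tb_k(r)\,dr\le C_T\Sigma.\tag{23}$$

By (4) and Grönwall's lemma, for every vertex $j$ and every $r\le t$,

$$\|h_j(\sigma_r)-\phi_r(x)\|_{L^2}+\|U^j_r-U_r(x)\|_{L^2}\le C_T\epsilon.\tag{24}$$

*Order $n$.* Take $L^2$ norms in (21), and use (3), Lemma 9 and (23). Since $n\kappa\ge2M$,

$$b_n(0)\le C_0^ne^{-n\kappa t}b_n(t)+C_T\epsilon\Sigma\le C_0^n\|U_t(x)\|^2b_n(t)+C_T\epsilon\Sigma .$$

*Orders $2\le k<n$.* Take expectations in (21), and replace each $U^j_t$ by the deterministic matrix $U_t(x)$. By (3), (24) and the Cauchy–Schwarz inequality, this changes the entry $\mathbf j$ by at most $C_T\epsilon\|G_{\mathbf j}(t)\|_{L^2(\mu')}$. Hence

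$$a_k(0)\le\|U_t(x)\|^ka_k(t)+C_T\epsilon\Sigma\le C_0^n\|U_t(x)\|^2a_k(t)+C_T\epsilon\Sigma .$$

Adding these bounds proves the second inequality of the lemma, with $C_1=C_0^n$.

*Order $1$.* Let $p_r=\mu_r(G_o(r))$. By (19) and symmetry,

$$-\dot p_r(\alpha)=\mu_r\big[G_o(\alpha Q(h_o))\big]+\mu_r\big[G_o(X_oQ(\alpha))\big]+\mu_r[E_o(\alpha)] .$$

In the first term, (24) lets us replace $h_o$ by $\phi_r(x)$ at the cost $C_T\epsilon b_1$. In the second term, $G_o$ does not depend on the state of $o$. So Lemma 6 bounds its covariance with $X_o$ by $C\epsilon b_2$, and we may again use (24) to replace the mean of $X_o$ by $\phi_r(x)$. Lemma 9 bounds the third term.

Since $DF(x)\alpha=\alpha Q(x)+xQ(\alpha)$, we obtain

$$\big|\dot p_r+p_r\,DF(\phi_r(x))\big|\le C_T\epsilon\,\big(b_1(r)+b_2(r)\big).$$

Integrate the derivative of $p_rD\phi_r(x)$ over $[0,t]$ and use (23). This proves the first inequality of the lemma. ∎
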